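# Secret Key Establishment over a Pair of Broadcast Channels without Decoding the Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob have two independent noisy broadcast channels, one in each direction, and no public channel. If the eavesdropper, Eve, sees the input of the backward channel without error, one expects that channel to be worth a public channel of the same capacity $C_b$. We show that it can be worth much more. For every such discrete channel with $C_b>0$ and $q$ distinct output distributions, the worst-case loss from treating it as a public channel is exactly a factor $(\log q)/C_b$. For every discrete forward channel that yields a key with free public discussion, the secret-key capacity is at least $(1-o(1))C_b$ as $C_b\to0$ over fixed alphabets. For Gaussian channels with independent noises, where Eve's forward SNR is $K>1$ times Bob's, the capacity is asymptotic to $KC_b/(K-1)$ as the backward power vanishes, however well Eve hears the backward input. A public channel of rate $C_b$ gives at most $C_b/(K-1)$. We also determine the Gaussian capacity within an absolute constant factor when Eve has at least twice the legitimate SNR in both directions and one legitimate SNR is at least one.

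## I. Introduction

In information-theoretic Secret Key Establishment (SKE), Alice and Bob turn noise into a key that is hidden from a passive, computationally unbounded Eve. Wyner [1] and Csiszár and Körner [2] showed that one-way transmission over a Discrete Memoryless Broadcast Channel (DMBC) achieves this unless Eve's channel is less noisy than Bob's. Maurer [3] and Ahlswede and Csiszár [4] showed that a free public channel can overcome even a less noisy Eve. Later work limited the rate of the public channel [5], [6], or replaced it by a one-way DMBC [7], [8].

Ahmadi and Safavi-Naini [9] removed the public channel while keeping interaction. In their *2DMBC* setup, the only resources are a forward DMBC and an independent backward DMBC. They bounded the secret-key capacity from both sides and determined it for physically degraded channels. In [10] they treated stochastically degraded channels with independent components when one party must send i.i.d. symbols. They also pointed out that building a public channel from the given channels may not be the best use of them.

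This question is sharpest when the backward channel is *fully tapped*, meaning that Eve sees its input. Such a channel has no secrecy of its own, and the lower bound of [9] uses it only to carry error-corrected public messages. A noisy return link is commonly modeled in this way; see, e.g., [11]. In networks without an eavesdropper, replacing a noisy link by a noiseless one of equal capacity loses nothing [12]. With an eavesdropper, the analogous equivalence can fail for networks of degraded wiretap channels [13], and echoing a received signal can help when Eve's reception of it is noisy or jammed [14]. We ask what happens when Eve misses nothing that Bob sends.

### A. Our work

Let $C_{sk}$ be the secret-key capacity and $C_b$ the Shannon capacity of the channel from Bob to Alice. Let $C_{dec}$ be the secret-key capacity when the backward DMBC is replaced by a public channel of rate $C_b$. Both capacities allow any number of rounds.

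*1) Lower bound.* Fix any forward DMBC that yields a key with free public discussion. We give a three-round protocol with rate $(1-o(1))C_b$ as $C_b\to0$ over fixed alphabets. It works for all backward DMBCs with independent components, including fully tapped ones. The leading term does not depend on Eve's advantage on the forward channel.

*2) Upper bounds.* For forward channels with independent components that satisfy a single-letter condition with parameter $\lambda$, we prove $C_{sk}\le C_b/\lambda$ and $C_{dec}\le(1/\lambda-1)C_b$. For binary symmetric channels, $\lambda\to1$ as Eve's noise vanishes. So the constant in our lower bound cannot be improved in general, and $C_{sk}/C_{dec}$ is unbounded on binary symmetric channels.

*3) Gaussian 2DMBCs.* Suppose that the noises are independent and Eve's forward SNR is $K>1$ times Bob's. A second protocol meets the upper bound as the backward power vanishes, so that $C_{sk}/C_b\to K/(K-1)$. We also find $C_{sk}$ within an absolute constant factor when Eve's advantage is at least two in both directions and one legitimate SNR is at least one.

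*4) The price of decoding.* The effect is not limited to weak links. Fix any fully tapped backward DMBC with $C_b>0$ and $q$ distinct output distributions. The supremum of $C_{sk}/C_{dec}$ over forward DMBCs is exactly $(\log q)/C_b$.

### B. Discussion

*1) Why undecoded feedback helps.* Against a strong Eve, Bob must send a long message to obtain a short key. Our protocols send this message far above capacity, and Alice never decodes it. She publishes a transformation of her noisy observation instead. Its signal part is protected by a secret that Bob holds. The rest is protected by her receiver noise, which Eve does not see and which decoding would discard.

*2) Energy per key bit.* In the Gaussian case above, Bob's minimum energy per key bit is $(1-1/K)N_0\ln2$, whether Eve sees his signal perfectly or not at all. With decoded public feedback it is at least $(K-1)N_0\ln2$.

*3) Borrowed tools.* Lemma 2 is in the spirit of Orlitsky and Wigderson's result that few messages suffice for a positive key rate [15]. We use reverse hypercontractivity [16], which Liu, van Handel and Verdú [17] developed as a tool for converses. Lemma 4 is a form of the coding theorem for deterministic identification [18], [19]. Hiding a sample among shuffled samples, as in Appendix D, is familiar from [20].

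### C. Notation

Logarithms are natural and rates are in nats. We write $[M]=\{1,\dots,M\}$, $\mathbb Z_k$ for the integers modulo $k$, and $D(\cdot\|\cdot)$ for relative entropy. For a distribution $\mu$ and a function $g\ge0$, the mean of $g$ is $\mu(g)$. We put $\|g\|_{\lambda,\mu}=\mu(g^\lambda)^{1/\lambda}$ and $\|g\|_{0,\mu}=\exp\mu(\log g)$. Symbols introduced in Appendices A, C and D are local to them.

### D. Paper organization

Section II fixes the model. Sections III and IV state the lower and upper bounds, Section V treats Gaussian channels, and Section VI determines the price of decoding. Section VII concludes, and the appendices contain the proofs.

## II. Preliminaries and Definitions

A 2DMBC consists of a forward DMBC $X_f\to(Y_f,Z_f)$ from Alice to Bob and Eve, and an independent backward DMBC $X_b\to(Y_b,Z_b)$ from Bob to Alice and Eve. Write $W_f=P_{Y_f|X_f}$, $V_f=P_{Z_f|X_f}$ and $W_b=P_{Y_b|X_b}$. Alphabets are finite except in the Gaussian case.

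In a *Gaussian 2DMBC*, each direction has the form
$$Y=X+N,\qquad Z=\sqrt K\,X+N',$$
with independent standard normal noises and expected average input power at most $s$. The parameters are $(s_f,K_f)$ and $(s_b,K_b)$, and $K=\infty$ means $Z=X$. Here $C_b=\frac12\log(1+s_b)$.

The parties have independent private randomness. A protocol uses the two channels $n_f$ and $n_b$ times in a fixed order, and each input may depend on the sender's whole view. One party outputs $S\in\mathcal S$ and the other outputs $\hat S$.

**Definition 1** ([9]). The *secret-key capacity* $C_{sk}$ is the largest $R$ such that, for every $\delta>0$, some protocol satisfies
$$\frac{H(S)}{n_f+n_b}>R-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad H(S\mid View_E)>(1-\delta)H(S).$$
As usual, $n_f+n_b\to\infty$ as $\delta\to0$, and $\log|\mathcal S|=O(n_f+n_b)$.

**Definition 2.** The *decoded capacity* $C_{dec}$ is defined in the same way, with the backward DMBC replaced by a noiseless public channel. A protocol charged $n_b$ backward uses may send messages of total length $n_bC_b$ over it.

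When $Z_b=X_b$, the terms of the lower bound in [9] that draw secrecy from the backward channel vanish, and that bound is at most $C_{dec}$.

**Definition 3.** A DMBC has *independent components* if $Y\leftrightarrow X\leftrightarrow Z$ is a Markov chain. It is *fully tapped* if $Z=X$, which is a special case. It is *key-capable* if its secret-key capacity with unlimited two-way public discussion is positive.

We use the following standard result, obtained from Slepian–Wolf coding and privacy amplification [3], [4], [21], [22].

**Fact 1.** Let Alice, Bob and Eve hold i.i.d. copies of $U$, $V$ and $E$, respectively, where $U$ has a finite alphabet $\mathcal U$. One public message from Alice, of at most $2\log|\mathcal U|$ nats per copy, yields a key at any rate below $I(U;V)-I(U;E)$. The joint law of the two keys and Eve's view approaches that of an ideal key in total variation.

When Alice *publishes* a message, she sends it over $W_f$ with an error-correcting code that spans many independent runs of the protocol. We assume that Eve learns the message, and we count these channel uses in $n_f$.

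## III. The Secret-Key Capacity: Lower Bound

**Theorem 1.** Fix a key-capable forward DMBC, finite alphabets $\mathcal X_b,\mathcal Y_b$, and $\epsilon>0$. There is $c_0>0$ such that every backward DMBC on these alphabets with independent components and $C_b\le c_0$ satisfies
$$C_{sk}\ge(1-\epsilon)C_b .$$
Three rounds suffice.

*Proof:* Appendix A.

The forward components may be arbitrarily correlated. For a fully tapped backward channel, key-capability is also necessary for a positive rate. Indeed, Bob could announce his input in public and Alice could add the noise herself. So either $C_{sk}=0$ for all fully tapped backward channels, or all sufficiently weak ones on given alphabets yield a key at nearly their Shannon capacity or more.

We outline the protocol. After the first round, Alice holds a list $\kappa_1,\dots,\kappa_Q\in\mathbb Z_k$. Bob holds an index $J$ and the entry $\kappa_J$. Eve does not know $\kappa_J$, although she may know all the other entries.

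In the second round, time slots are labeled by vectors $v\in\mathbb Z_k^Q$, and Bob sends the coordinate $v_J$ in slot $v$. Alice picks $\sigma\in\mathbb Z_k$ and publishes her observations with their labels shifted by $(\sigma+\kappa_1,\dots,\sigma+\kappa_Q)$. A shift in any coordinate other than $J$ only permutes identically distributed noise. The published data therefore depend on her list only through $\sigma+\kappa_J$, and only Bob can remove $\kappa_J$.

## IV. The Secret-Key Capacity: Upper Bounds

**Definition 4.** Let $0<\lambda\le1$. A forward channel with independent components is *$\lambda$-dominated* if there is a channel $L(y|z)$ such that $V_f$ followed by $L$ equals $W_f$, and
$$\|Lg\|_{0,V_f(\cdot|x)}\ge\|g\|_{\lambda,W_f(\cdot|x)}\tag{1}$$
for all inputs $x$ and all bounded $g\ge0$. Here $(Lg)(z)$ is the mean of $g$ under $L(\cdot|z)$.

**Lemma 1.** The Gaussian channel with $1<K<\infty$ is $(1-1/K)$-dominated. Independent binary symmetric channels, with crossover probabilities $p\le\frac12$ for Bob and $e<p^4/8$ for Eve, are $(1-8e/p^4)$-dominated.

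**Theorem 2.** If the forward channel is $\lambda$-dominated, then for every backward channel,
$$C_{sk}\le\frac{C_b}{\lambda},\qquad C_{dec}\le\Big(\frac1\lambda-1\Big)C_b .$$
The second bound also holds for $C_{sk}$ if Eve observes $Y_b$.

*Proofs:* Appendix B.

The binary forward channel of Lemma 1 is key-capable when $p<\frac12$ and $e>0$ [3]. Theorems 1 and 2 therefore give the following.

**Corollary 1.** Fix $0<p<\frac12$ and $\epsilon>0$, and take this forward channel with $e>0$ sufficiently small. Every fully tapped binary symmetric backward channel of sufficiently small capacity satisfies
$$(1-\epsilon)C_b\le C_{sk}\le(1+\epsilon)C_b,\qquad C_{dec}\le\epsilon\,C_b .$$

In particular, the lower bound of [9] can miss the capacity by any factor.

## V. Gaussian 2DMBCs

For Gaussian channels the first bound of Theorem 2 is asymptotically exact for each fixed Eve.

**Theorem 3.** (a) Let $s_f>0$ and $1<K_f<\infty$. Uniformly in $K_b\in[0,\infty]$,
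$$\lim_{s_b\to0}\frac{C_{sk}}{C_b}=\frac{K_f}{K_f-1}.$$
For every $s_b$ we have $C_{dec}\le C_b/(K_f-1)$.

(b) There is an absolute constant $c>0$ such that, whenever $K=\min\{K_f,K_b\}\in[2,\infty)$ and $\max\{s_f,s_b\}\ge1$,
$$c\,\min\{s_f,s_b,1/K\}\le C_{sk}\le\min\{s_f,s_b,1/K\}.$$

*Proof:* Appendix C.

For example, let $K_f\ge2$, $K_b=\infty$, $s_f=1$ and $s_b=1/K_f$. Then $C_{sk}$ has order $1/K_f$, as it would with free public discussion, while $C_{dec}=O(1/K_f^2)$.

In the protocol, Alice sends a weak probe. Bob echoes it, mixed with noise in a secret proportion $\xi$. Alice returns a mixture of the probe and the received echo, with weights that depend on her secret bit $\sigma$. Bob reads $\sigma$ from the correlation between this signal and his echo. Eve can measure the same correlation, but it contains an offset proportional to $\xi$ that is much larger than the effect of $\sigma$.

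## VI. The Price of Decoding

**Theorem 4.** Fix a fully tapped backward DMBC with $C_b>0$, and let $q$ be the number of distinct distributions $W_b(\cdot|x)$. Then
$$\sup\frac{C_{sk}}{C_{dec}}=\frac{\log q}{C_b},$$
where the supremum is over all finite forward DMBCs with $C_{sk}>0$.

*Proof:* Appendix D.

We have $C_b=\log q$ only if the $q$ distributions have disjoint supports, that is, only if the channel is effectively noiseless. In every other case, decoding loses key rate for some forward channel. The quantity $\log q$ is the deterministic identification capacity of $W_b$ [18], [19], and the proof uses an identification code on the backward channel.

## VII. Conclusion

A fully tapped noisy channel is not equivalent to a public channel of the same capacity. We found the exact worst-case gap between them and showed that the gap is unbounded on binary symmetric and Gaussian channels. We also found the limiting capacity of a Gaussian pair with a weak backward link and a stronger Eve on the forward link.

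We have not optimized the constants $c_0$ and $c$, and the values given by our proofs are very small. For discrete key-capable, $\lambda$-dominated forward channels, we only place the limit points of $C_{sk}/C_b$ between $1$ and $1/\lambda$. We also leave open the order of the Gaussian capacity when both legitimate SNRs are small.

## Appendix A: Proof of Theorem 1, the lower bound

**Lemma 2.** Let the forward DMBC be key-capable, and let $k\ge2$ and $\delta>0$. There are an integer $Q$ and a finite protocol, using only forward transmissions and public messages from Alice, with the following outcome. Alice holds $\kappa_1,\dots,\kappa_Q\in\mathbb Z_k$, Bob holds $J\in[Q]$ and $\hat\kappa\in\mathbb Z_k$, and with $E$ denoting Eve's view,
$$H(\kappa_J|\hat\kappa)\le\delta,\qquad H(\kappa_J|E,J)\ge\log k-\delta .\tag{2}$$

*Proof.* By key-capability and Fact 1, some finite public-discussion protocol $\Pi$ produces a key in $\mathbb Z_k$ that is arbitrarily close to ideal in total variation. Let $\mathcal F$ be the finite set of possible sequences of Bob's messages.

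In one *trial*, Alice draws $f\in\mathcal F$ uniformly, announces it, and plays her part of $\Pi$ as if Bob had sent $f$. Bob calls the trial *good* if his replies would have been exactly $f$. Each execution of $\Pi$ occurs as a good trial with $1/|\mathcal F|$ times its probability under $\Pi$. So a trial is good with probability $1/|\mathcal F|$, and a good trial is distributed as an execution of $\Pi$.

Run $Q$ independent trials, and let $\kappa_j$ be Alice's key in trial $j$. Let $J$ be the first good trial, or $1$ if there is none, and let $\hat\kappa$ be Bob's key in it. Given that trial $j$ is the first good one, it has the law of $\Pi$ and is independent of the other trials. No trial is good with probability $(1-1/|\mathcal F|)^Q$. For accurate $\Pi$ and large $Q$, (2) follows from continuity of conditional entropy, whose modulus depends only on $k$. ∎

**Lemma 3.** Let $t$ be uniform on $\mathbb Z_k$. Let $Y_1,\dots,Y_N$ be conditionally independent given $t$, with $I(t;Y_i)=I_1$ for each $i$. Then $I(t;Y^N)\ge NI_1(1-k^2NI_1)$.

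*Proof.* Let $U\leftrightarrow t\leftrightarrow V$. Let $\pi_u$ and $\pi_v$ be the posterior laws of $t$, and let $\pi$ be the uniform law. Then
$$\frac{P(u,v)}{P(u)P(v)}-1=k\langle\pi_u-\pi,\pi_v-\pi\rangle .$$
Also $\|\pi_u-\pi\|_2^2\le\frac12\|\pi_u-\pi\|_1^2\le D(\pi_u\|\pi)$, by Pinsker's inequality. Bounding relative entropy by $\chi^2$-divergence and applying Cauchy–Schwarz gives
$$I(U;V)\le k^2I(t;U)I(t;V).$$
Hence $I(Y_i;Y^{i-1})\le k^2NI_1^2$. Now use $I(t;Y^N)=\sum_i[I(t;Y_i)-I(Y_i;Y^{i-1})]$. ∎

**Parameters.** We may assume $C_b>0$ and $\epsilon<1/6$. Put
$$k=\lceil|\mathcal X_b|/\epsilon\rceil,\qquad\beta=\epsilon/k^2,\qquad\delta=\epsilon\beta,$$
and take $Q$ from Lemma 2. These choices do not depend on $W_b$.

Let $P^*$ achieve the capacity of $W_b$. Choose $\phi:\mathbb Z_k\to\mathcal X_b$ that takes each value $x$ at least $\lceil(k-|\mathcal X_b|)P^*(x)\rceil$ times. The image of the uniform law under $\phi$ is at least $(1-\epsilon)P^*$ pointwise. By concavity, its mutual information $I_1$ over $W_b$ lies in $[(1-\epsilon)C_b,C_b]$.

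Put $m=\lfloor\beta/(k^QC_b)\rfloor$ and $N=mk^Q$. For small $c_0$ we have $(1-\epsilon)\beta\le NC_b\le\beta$.

**Protocol.** One run has three steps.

1. The parties execute the protocol of Lemma 2.
2. For each $v\in\mathbb Z_k^Q$, Bob sends the symbol $\phi(v_J)$ a total of $m$ times. Alice records the type $\tau_v$ of these $m$ outputs.
3. Alice draws $\sigma\in\mathbb Z_k$ uniformly and sets $t=(\sigma+\kappa_1,\dots,\sigma+\kappa_Q)$. She publishes $T=(T_v)_v$, where $T_v=\tau_{v+t}$.

Condition on $\sigma$ and on all variables of step 1. The $T_v$ are then independent, and $T_v$ is the type of $m$ samples from $W_b(\cdot|\phi(v_J+t_J))$. Therefore
$$(\sigma,\kappa_1,\dots,\kappa_Q,\hat\kappa,E)\leftrightarrow(J,t_J)\leftrightarrow T.\tag{3}$$

**Secrecy Analysis.** Eve's backward outputs are generated from a function of $J$, independently of Alice's outputs. So her view is a randomized function of $(E,J,T)$. By (3) and (2),
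$$I(\sigma;E,J,T)\le I(\sigma;t_J|E,J)=\log k-H(\kappa_J|E,J)\le\delta .$$

**Rate Analysis.** The variable $t_J$ is uniform and independent of $(J,\kappa_J)$. Given $J$, the vector $T$ is a sufficient statistic of $N$ conditionally independent observations of $t_J$, each with mutual information $I_1$. By (2) and Lemma 3,
$$I(\sigma;J,\hat\kappa,T)\ge I(\sigma;T|J,\kappa_J)-\delta=I(t_J;T|J)-\delta\ge(1-\epsilon)^3\beta-\delta .$$
Fact 1 now gives $(1-5\epsilon)\beta\ge(1-5\epsilon)NC_b$ nats of key per run.

A key-capable channel has positive Shannon capacity, so Alice can publish her messages. Step 1 and the message of Fact 1 cost a fixed number of forward uses per run. The vector $T$ has length at most $k^Q|\mathcal Y_b|\log(m+1)$. Thus a run costs $O(1+\log m)$ forward uses and $mk^Q$ backward uses.

Since $m\to\infty$ as $C_b\to0$, the rate is at least $(1-6\epsilon)C_b$ for small $c_0$. All runs proceed in parallel, in three rounds. Rescaling $\epsilon$ proves the theorem. ∎

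## Appendix B: Proofs of Lemma 1 and Theorem 2, the upper bounds

*Proof of Lemma 1.* In the Gaussian case, let $L$ output $Z/\sqrt K$ plus independent normal noise of variance $1-1/K$. Given $x$, this is the Ornstein–Uhlenbeck operator with correlation $\rho=K^{-1/2}$. Borell's inequality [16] states that this operator satisfies $\|Lg\|_a\ge\|g\|_b$ for $g\ge0$, whenever $a<b<1$ and $\rho^2\le(1-b)/(1-a)$. Take $a=0$ and $b=1-1/K$.

In the binary case, let $L$ have crossover probability $(p-e)/(1-2e)\in[p/2,1/2]$. Normalize $g$ to have mean $1$ under $W_f(\cdot|x)$, and let $u^2$ be its variance. Then $g\le1/p$ and $Lg\ge p/2$. Moreover, $Lg$ has mean $1$ and variance at most $2eu^2/p$. From $-\log t\le1-t+(t-1)^2/t$ we get
$$\log\|Lg\|_0\ge-4eu^2/p^2 .$$
On $[0,1/p]$, Taylor's theorem gives $t^\lambda\le1+\lambda(t-1)-\frac12\lambda(1-\lambda)p^2(t-1)^2$. Hence
$$\log\|g\|_\lambda\le-\tfrac12(1-\lambda)p^2u^2=-4eu^2/p^2 .\qquad∎$$

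We next set up notation that is valid for any forward channel and is used again in Appendix D. By Fano's inequality it does not matter which party holds $S$, so let Alice hold it.

Let $X,Y,Z$ be the full forward sequences. Let $F$ be everything Alice receives from Bob: the backward outputs or, in a decoded protocol, the public messages. With $R_A,R_B$ denoting private randomness, the views are $A=(R_A,F)$ and $B=(R_B,Y)$. The view $A$ determines $X$.

Let $w(b)$ be the likelihood of the observed $F$ given the transmissions that Bob computes from the view $b$. In a decoded protocol it is an indicator. The function $w$ depends on $A$ only through $F$. Put
$$\mu_A=P_{R_B}\times W_f^{n_f}(\cdot|X).$$
The joint law of $(A,B)$ factors as $P_{R_A}\,\mu_A(b)\,w(b)$. Hence $\mu_A(w)=P(F|R_A)$, and the law of $B$ given $A$ is $\nu_A=w\mu_A/\mu_A(w)$. We have
$$r:=\mathbb E\,D(\nu_A\|\mu_A)=\mathbb E\log\frac{w(B)}{P(F|R_A)}\le n_bC_b .\tag{4}$$
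Indeed, $r=H(F|R_A)$ for a decoded protocol. Otherwise, replacing $P(F|R_A)$ by the product of the output marginals shows that $r\le\sum_jI(X_{b,j};Y_{b,j})$.

Let $h_s(b)=\frac12\mathbf 1[\hat S(b)=s]+\frac1{2|\mathcal S|}$. Then $\sum_sh_s=1$ and
$$\mathbb E[-\log h_S(B)]\le\Delta:=\log2+\delta\log|\mathcal S| .$$
Extend any nonnegative kernel $L(y|z)$ to functions of Bob's view by
$$(Lg)(z)=\mathbb E_{R_B}\sum_y g(R_B,y)\prod_iL(y_i|z_i),$$
with integrals in the Gaussian case. The ratios $L(h_sw)(Z)/(Lw)(Z)$ form a distribution on $\mathcal S$ that is determined by $(Z,F)$. Therefore
$$H(S|Z,F)\le\mathbb E[-\log L(h_Sw)(Z)]+\mathbb E[\log(Lw)(Z)].\tag{5}$$

*Proof of Theorem 2.* Take $L$ from Definition 4. Inequality (1) extends to products. For two coordinates, concavity of $\|\cdot\|_\lambda$ gives
$$\|L_1L_2g\|_0\ \ge\ \big\|\,\|L_2g\|_\lambda\big\|_0\ \ge\ \big\|L_2\|g\|_\lambda\big\|_0\ \ge\ \|g\|_\lambda,$$
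where the inner norms are over the first coordinate. Induction handles more coordinates. The coordinate $R_B$ also satisfies (1), because a mean is at least a $\lambda$-norm.

Given $A$, the sequence $Z$ has law $V_f^{n_f}(\cdot|X)$. For any bounded $g\ge0$ determined by $A$, the product form of (1) and the Donsker–Varadhan inequality give
$$\mathbb E[\log(Lg)(Z)\mid A]\ge\frac1\lambda\log\mu_A(g^\lambda)\ge\nu_A(\log g)-\frac1\lambda D(\nu_A\|\mu_A).\tag{6}$$

The numbers $(Lh_s)(Z)$ form a distribution on $\mathcal S$. So (6) with $g=h_S$ yields
$$H(S|Z)\le\Delta+r/\lambda .$$

With $g=h_Sw$, (6) bounds the first term of (5) by $\Delta-\mathbb E\log w(B)+r/\lambda$. Since $\mathbb E[(Lw)(Z)|A]=\mu_A(w)$, Jensen's inequality bounds the second term by $\mathbb E\log\mu_A(w)$. By (4), these add up to
$$H(S|Z,F)\le\Delta+(1/\lambda-1)r .$$

Eve always knows $Z$, and in the cases covered by the second bound she also knows $F$. Apply (4), divide by $n_f+n_b$, and let $\delta\to0$. ∎

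## Appendix C: Proof of Theorem 3, Gaussian 2DMBCs

Write $K=K_f\in(1,\infty)$ and $\gamma=K/(K-1)$. All $O(\cdot)$ constants below are absolute, and $\epsilon>0$ is below a small absolute constant. We first prove that, for every $K_b$,
$$s_b\le\frac{\epsilon^{15}\min\{1,s_f\}}{2K\gamma^2}\quad\Longrightarrow\quad C_{sk}\ge\big(1-O(\gamma\epsilon)\big)\frac{\gamma s_b}{2}.\tag{7}$$

**Parameters.** Put
$$P=\frac{\epsilon^4}K,\qquad\rho^2=\frac P{1+P},\qquad\zeta^2=\frac{KP}{1+KP},$$
$$\psi=\epsilon^4\rho,\qquad\theta=\frac\psi\gamma,\qquad\alpha=\frac{\psi}{K\rho},\qquad d=\Big\lceil\frac\epsilon{\psi^2}\Big\rceil .$$
Then $\rho\le\zeta\le\epsilon^2$, $\zeta^2\le K\rho^2$, $\alpha\le\epsilon^4$, $\alpha\rho+\theta=\psi$, and $\epsilon\le d\psi^2\le2\epsilon$.

**Protocol.** For one run, Alice draws a uniform sign $\sigma$ and Bob draws $\xi$ uniformly from $[1-\epsilon,1]$. Put $a=\epsilon+\sigma\alpha$ and $\bar a=\sqrt{1-a^2}$. The parties perform the following steps on $d$ coordinates, with fresh normal variables in each.

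1. Alice sends $\sqrt P\,U$, where $U$ is standard normal. Let $V$ and $\tilde Z$ be Bob's and Eve's outputs, scaled to unit variance.
2. Bob forms $G=\xi V+\sqrt{1-\xi^2}\,G_0$, where $G_0$ is standard normal, and sends $\theta G/\sqrt{1-\theta^2}$. Alice scales her output to obtain $\hat G=\theta G+\sqrt{1-\theta^2}\,N_b$.
3. Alice forms $T=aU+\sigma\bar a\hat G$ and sends $T/\epsilon$. Bob obtains $T'=T+\epsilon N$.

We give Eve $(T,G,\tilde Z)$ in every coordinate. Given $(\sigma,\xi)$, these triples are i.i.d. centered normal vectors. The variables $G$ and $\tilde Z$ have unit variance, and
$$\begin{aligned}
\eta:=\operatorname{Cov}(T,G)&=\epsilon\rho\xi+\sigma(\alpha\rho\xi+\bar a\theta),&\operatorname{Cov}(G,\tilde Z)&=\zeta\rho\xi,\\
\operatorname{Cov}(T,\tilde Z)&=\epsilon\zeta+\sigma(\alpha\zeta+\bar a\theta\zeta\rho\xi),&\operatorname{Var}T&=1+2\sigma a\bar a\theta\rho\xi .
\end{aligned}\tag{8}$$
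Note that $(1-\epsilon)\psi\le\alpha\rho\xi+\bar a\theta\le\psi$.

**Bob's Information.** Bob computes $R=\sum_{i=1}^d(T'_iG_i-\epsilon\rho\xi)$. Given $(\sigma,\xi)$, each term has variance $\operatorname{Var}T'+\eta^2=1+O(\epsilon)$. Hence
$$\mathbb E[\sigma R]\ge(1-\epsilon)d\psi,\qquad\mathbb E R^2\le d(1+O(\epsilon))+d^2\psi^2=d(1+O(\epsilon)).$$
Pinsker's inequality and Cauchy–Schwarz give
$$I(\sigma;R)\ge\tfrac12\mathbb E\big[\mathbb E[\sigma|R]^2\big]\ge\frac{\mathbb E[\sigma R]^2}{2\,\mathbb ER^2}\ge\tfrac12d\psi^2(1-O(\epsilon)).\tag{9}$$

**Secrecy Analysis.** Give Eve the number $\eta$ as well. Given either value of $\sigma$, it is uniform on an interval whose endpoints are within $\psi$ of $\epsilon\rho(1-\epsilon)$ and $\epsilon\rho$. The two laws therefore have total variation distance $O(\psi/(\epsilon^2\rho))=O(\epsilon^2)$. The information about a uniform bit is at most $\log2$ times this distance, so
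$$I(\sigma;\eta)=O(\epsilon^2)=O(\epsilon)\,d\psi^2 .$$

If $\eta$ lies in only one interval, it determines $\sigma$, and the triples add nothing. Otherwise it determines one value $\xi_\pm$ for each sign, and $\epsilon\rho|\xi_+-\xi_-|\le2\psi$. Write the two covariance matrices as $\Sigma\pm M$. By (8), $\Sigma=I+O(\epsilon)$, and the only nonzero entries of the symmetric matrix $M$ satisfy
$$|M_{T\tilde Z}|\le\frac\psi{\sqrt K}+O(\epsilon\psi),\qquad|M_{G\tilde Z}|\le\frac{\zeta\psi}\epsilon\le\epsilon\psi,\qquad|M_{TT}|=O(\epsilon\psi).$$
Let $u_j$ be the eigenvalues of $\pm\Sigma^{-1/2}M\Sigma^{-1/2}$. Then
$$D\big(\mathcal N(0,\Sigma\pm M)\,\|\,\mathcal N(0,\Sigma)\big)=\tfrac12\sum_j\big(u_j-\log(1+u_j)\big)\le\tfrac14(1+O(\epsilon))\|M\|_F^2 .$$
Given $\eta$, the information in the $d$ triples is at most $d$ times this bound, whatever the conditional law of $\sigma$. Altogether,
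$$I(\sigma;View_E)\le\tfrac12d\psi^2\big(1/K+O(\epsilon)\big).\tag{10}$$

**Rate Analysis.** By (9), (10) and Fact 1, the key length per run is at least
$$\tfrac12d\psi^2\big(1-1/K-O(\epsilon)\big)=\tfrac12\gamma d\theta^2\big(1-O(\gamma\epsilon)\big).$$
The parties meet their power constraints by adding idle channel uses. Since $\theta^2\ge\epsilon^{12}/(2K\gamma^2)$, the hypothesis of (7) gives $s_b\le\epsilon^3\theta^2\min\{1,s_f\}$.

Per run, Bob needs $n_b=d\theta^2/((1-\theta^2)s_b)\ge d$ uses. Alice needs $n_f=O(d/(\epsilon^2\min\{1,s_f\}))$ uses, including the message of Fact 1. Thus $n_f=O(\epsilon)n_b$, and (7) follows.

**Part (a).** We have $C_b\sim s_b/2$. Letting $s_b\to0$ and then $\epsilon\to0$ in (7) gives the lower limit. The matching upper limit and the bound on $C_{dec}$ follow from Lemma 1 and Theorem 2.

**Part (b).** Now let $K=\min\{K_f,K_b\}$. Weakening Eve's advantage to $2$ and applying Theorem 2 gives $C_{sk}\le2C_b\le s_b$. By symmetry, $C_{sk}\le s_f$.

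The upper bound of [9, Theorem 2] says that $C_{sk}$ is at most the larger of the two values of $\sup I(X;Y|Z)$. Its proof does not need finite alphabets. In either direction, with that direction's advantage $K'\ge K$,
$$I(X;Y|Z)\le h\big(Y-Z/\sqrt{K'}\big)-h(N)=\tfrac12\log(1+1/K')\le1/K,$$
and $I(X;Y|Z)=0$ if $K'=\infty$. This proves the upper bound.

For the lower bound, assume by symmetry that $s_f\ge1$. If $K=K_f$, then $\gamma\le2$. Apply (7) with a fixed small $\epsilon$, lowering Bob's power if necessary. This gives a constant times $\min\{s_b,1/K\}$.

If $K=K_b$, let Bob send $X_b=\sqrt{P_0}\,V$, where $V$ is a uniform sign and $P_0=\min\{s_b,1/K\}$. Alice takes $U=\operatorname{sign}Y_b$. Then $\mathbb E[U|V]=bV$, with $b^2$ at least a constant times $P_0$. By Pinsker's inequality,
$$I(U;V)-I(U;Z_b)=I(U;V|Z_b)\ge\tfrac12b^2\,\mathbb E\operatorname{Var}(V|Z_b).$$
Eve's SNR is $KP_0\le1$, so the last expectation is bounded below by an absolute constant. Since $s_f\ge1$, the message of Fact 1 costs $O(1)$ forward uses per symbol. The rate is again a constant times $\min\{s_b,1/K\}$. ∎

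## Appendix D: Proof of Theorem 4, the price of decoding

A fully tapped backward use can be simulated with $\log q$ public nats. Bob names the distribution $W_b(\cdot|X_b)$, and Alice samples from it privately. This multiplies the number of charged uses by at most $(\log q)/C_b$, so
$$C_{sk}\le\frac{\log q}{C_b}\,C_{dec}.$$
It remains to construct forward channels that approach this ratio. Below, $o(1)$ refers to $n\to\infty$.

**Lemma 4.** For every $\epsilon\in(0,\log q)$ there is $c>0$ with the following property. For all large $n$ there are words $x_1,\dots,x_M\in\mathcal X_b^n$ and sets $\mathcal N_1,\dots,\mathcal N_M\subseteq\mathcal Y_b^n$ such that $\log q-\epsilon\le\frac1n\log M\le\log q$ and
$$W_b^n(\mathcal N_j|x_j)\ge1-e^{-cn},\qquad W_b^n(\mathcal N_j|x_i)\le e^{-cn}\quad(i\ne j).$$

*Proof.* Keep one input for each of the $q$ distributions. Apply the Gilbert–Varshamov bound and retain the most frequent type. For some $\eta>0$, this gives enough words of a single type at pairwise distance at least $\eta n$. They all have the same output entropy $H_0$.

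Let $b\in(0,1)$ bound the Bhattacharyya coefficient of every two distinct distributions, and put $u=\frac\eta2\log(1/b)$. Define
$$\mathcal N_j=\{y:W_b^n(y|x_j)\ge e^{-H_0-nu}\}.$$
Under input $x_i$, Hoeffding's inequality gives $|\log W_b^n(y|x_i)+H_0|\le nu$ except with exponentially small probability. This proves the first claim. Any $y\in\mathcal N_j$ that is typical in this sense satisfies
$$W_b^n(y|x_i)\le e^{nu}\sqrt{W_b^n(y|x_i)W_b^n(y|x_j)}.$$
The right side sums to at most $e^{nu}b^{\eta n}=e^{-nu}$, which proves the second claim. ∎

**The Forward Channel.** Put $m=\lceil e^{\sqrt n}\rceil$ and $t=m^2$. Let $\mathcal G$ be the group of functions $\mathcal Y_b^n\to\mathbb Z_m$, and let $\mathbf e_y\in\mathcal G$ be the indicator of $y$. Define the linear maps $\ell_j(a)=\sum_{y\in\mathcal N_j}a(y)$.

On input $(a,p)\in\mathcal G^2$, the channel draws $J\in[M]$ uniformly. It then draws independent $y_1,\dots,y_t\sim W_b^n(\cdot|x_J)$ and independent uniform $\sigma_1,\dots,\sigma_t\in\mathbb Z_m$. With $\Gamma=\sum_{s=1}^t\sigma_s\mathbf e_{y_s}$, the outputs are
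$$Y_f=(J,\ell_J(a),p),\qquad Z_f=(J,a-\Gamma,p).$$
The component $p$ is a public message. For $j\ne J$, Lemma 4 gives
$$\Pr(\ell_j(\Gamma)\ne0\mid J)\le\omega:=te^{-cn}.\tag{11}$$

**Lower Bound on $C_{sk}$.** Alice sends $(a,0)$ with $a$ uniform. Bob sends $x_J$, and Alice receives $y_0$. She draws a uniform $\sigma_0\in\mathbb Z_m$ and sends $(0,p)$, where $p=a+\sigma_0\mathbf e_{y_0}$.

Bob computes $\ell_J(p)-\ell_J(a)$, which equals $\sigma_0$ whenever $y_0\in\mathcal N_J$. By Fano's inequality, he gains $(1-o(1))\log m$ nats about $\sigma_0$.

Apart from independent noise, Eve's view is equivalent to $J$, $p$, and $\sum_{s=0}^t\sigma_s\mathbf e_{y_s}$. The element $p$ is uniform and independent of $J$ and of all the pairs $(\sigma_s,y_s)$. Given $J$, the words $y_0,\dots,y_t$ are i.i.d. and independent of the $\sigma_s$. Her view can therefore be generated from the type of $(\sigma_0,\dots,\sigma_t)$.

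This type has entropy at most $m\log(t+2)$. By independence and symmetry, it carries at most $m\log(t+2)/(t+1)=o(1)$ nats about $\sigma_0$. The message of Fact 1 fits in one more forward use per run, so
$$C_{sk}\ge\frac{(1-o(1))\log m}{n+3}=\frac{1-o(1)}{\sqrt n}.\tag{12}$$

**Upper Bound on $C_{dec}$.** Take any decoded protocol and use the notation of Appendix B. For $y=(j,v,p')$, define
$$\begin{aligned}
L(y\mid J,z,p)&=\frac{\mathbf 1[p'=p]}M\Big[\big(1-\tfrac1n\big)\mathbf 1[j\ne J,\ v=\ell_j(z)]+\frac1{nm}\Big],\\
\tilde W(y\mid a,p)&=\frac{\mathbf 1[p'=p]}M\Big[\big(1-\tfrac1n\big)\mathbf 1[v=\ell_j(a)]+\frac1{nm}\Big].
\end{aligned}$$
The kernel $\tilde W$ is a channel. We bound the two terms of (5), recalling that here $r=-\mathbb E\log\mu_A(w)$.

*Second term.* By (11), for every $y$,
$$\mathbb E[L(y|Z_i)\mid X_i,Y_i]\le(1+\omega nm)\,\tilde W(y|X_i).$$
The $Z_i$ are independent given $(A,B)$. Let $\tilde\mu_A$ be $\mu_A$ with $\tilde W$ in place of $W_f$. Jensen's inequality gives
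$$\mathbb E\log(Lw)(Z)\le n_f\,\omega nm+\mathbb E\log\tilde\mu_A(w).$$
Now $\tilde\mu_A(w)$ is the probability of $F$ given $R_A$ when the same protocol is run over $\tilde W$, with the strategies extended arbitrarily to all views. Nonnegativity of relative entropy gives $\mathbb E\log\tilde\mu_A(w)\le\mathbb E\log\mu_A(w)$. Thus
$$\mathbb E\log(Lw)(Z)\le-r+n_f\,\omega nm .\tag{13}$$

*First term.* Given $A$, draw $B'=(R_B',Y')$ from $\nu_A$, independently of $(B,Z)$. Restricting the sum that defines $L(h_Sw)$ to the support of $\mu_A$ gives
$$L(h_Sw)(Z)\ge\mu_A(w)\;\mathbb E\Big[h_S(B')\prod_i\frac{L(Y_i'|Z_i)}{W_f(Y_i'|X_i)}\ \Big|\ A,Z\Big].$$
The pair $(A,B')$ has the law of $(A,B)$. By Jensen's inequality,
$$\mathbb E[-\log L(h_Sw)(Z)]\le r+\Delta+\sum_i\mathbb E\log\frac{W_f(Y_i'|X_i)}{L(Y_i'|Z_i)}.\tag{14}$$

Let $J_i$ and $J_i'$ be the indices in $Y_i$ and $Y_i'$. The $i$th logarithm is always at most $\log(nm)$. It is at most $2/n$ if $J_i'\ne J_i$ and $\ell_{J_i'}(\Gamma_i)=0$. Given $(A,B,B')$, the law of $\Gamma_i$ depends only on $J_i$. So by (11), the $i$th summand is at most
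$$\frac2n+\big(\Pr(J_i'=J_i)+\omega\big)\log(nm).\tag{15}$$

To bound the collision probabilities, let $d_i(A)$ be the relative entropy between the law of $J_i$ given $A$ and the uniform law. The indices are i.i.d. uniform under $\mu_A$, so $\sum_id_i(A)\le D(\nu_A\|\mu_A)$. Put $\Lambda=\log(M/n)$. Given $(A,J_i')$, the Donsker–Varadhan inequality for the function $j\mapsto\Lambda\mathbf 1[j=J_i']$ gives
$$\Lambda\Pr(J_i=J_i'\mid A,J_i')\le d_i(A)+1/n .$$
With (4), this yields
$$\sum_i\Pr(J_i'=J_i)\le\frac{n_bC_b+n_f/n}{\Lambda}.\tag{16}$$

Substitute (13)–(16) into (5). The terms $\pm r$ cancel, and $\omega nm$ is exponentially small in $n$. We obtain
$$H(S|Z,F)\le\Delta+n_b\,\frac{C_b\log(nm)}\Lambda+n_f\,O(1/n).$$
For fixed $n$, divide by $n_f+n_b$ and let $\delta\to0$. The coefficient of $n_b$ has order $1/\sqrt n$, so for large $n$ it exceeds that of $n_f$. Hence
$$C_{dec}\le\frac{(1+o(1))\,C_b}{\sqrt n\,(\log q-\epsilon)} .$$
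Together with (12), this gives $C_{sk}/C_{dec}\ge(1-o(1))(\log q-\epsilon)/C_b$. Let $n\to\infty$ and then $\epsilon\to0$. ∎
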